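# The Uniform Error of Least Absolute Deviations and the Identification of Corrupted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrupted data can be identified by fitting a polynomial with least absolute deviations (LAD) and clustering the residuals. The guarantees for this procedure are conditional on the largest pointwise error of the fit. We determine the worst-case order of that error in one variable. Let the degree $k$ be large, and let each entry be corrupted independently with a fixed probability $0<\alpha<1/2$, by an arbitrary amount. Given at least $k\log^8k$ samples from the Chebyshev measure, the worst-case error is, with high probability, of exact order $k^\theta$ times the uniform noise level, where
$$\theta=\frac2\pi\arcsin\frac{\alpha}{1-\alpha}.$$
Given at least $k^2\log^8k$ uniform samples, the exact order is $k^{1+\theta}$. Corruptions of equal magnitude are identified exactly above a constant multiple of this level. Identification can fail at the same order, in any dimension and for arbitrarily large samples. We also prove that best $L^p$ trigonometric approximation has Lebesgue constant of exact order $\log k$ for every fixed $1\le p<\infty$.

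**AMS subject classifications:** 41A10, 41A50, 42A10, 65D15

**Key words:** Data corruption, least absolute deviations, Lebesgue constant, k-means clustering.

## 1 Introduction

Measured data usually carry two kinds of error. Small noise is present in every entry, while gross corruption affects only some entries and may have any size. To tell them apart, one needs a fit that is accurate at every sample point.

Let $y=f+e\in\mathbb R^m$, where $f$ is the clean data vector and $e$ is the corruption. Hou, Shin and Xiu [6] proposed to compute a fit $\tilde f$, for instance by least absolute deviations (LAD), and to split its residuals into two clusters. They proved that the corrupted entries are found exactly under conditions that compare $e$ with
$$a_{\max}=\max_i|f_i-\tilde f(x_i)|.$$
This quantity depends on the corruption itself, and in [6] it is only evaluated numerically. How large a corruption must be for the method to find it is therefore left open.

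In this paper we answer the question for univariate polynomials of large degree $k$. The corrupted locations are random, with a fixed rate $0<\alpha<1/2$, and the corrupted values are arbitrary. Suppose the clean data lie within $E$ of a polynomial of degree $k$. For the sample sizes in Assumption 4.1, we prove that with high probability the worst case of $a_{\max}/E$ has exact order
$$k^{\theta}\ \text{ for Chebyshev sampling},\qquad k^{1+\theta}\ \text{ for uniform sampling},\qquad \theta=\frac2\pi\arcsin\frac{\alpha}{1-\alpha}. \tag{1.1}$$
The upper bounds also cover every local minimizer of the $\ell_{1-2}$ objective, a method for which [6] notes the absence of a proof.

The argument also applies without corruption. The Fourier partial sum, which is the best $L^2$ approximation, is within a factor $O(\log k)$ of best in the uniform norm. For best $L^p$ approximation with $p\ne2$, the only general factor known to us is $O(k^{1/p})$, which goes back to Jackson [7]. We show that the true order is $\log k$ for every fixed $1\le p<\infty$.

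Error correction by $\ell_1$ minimization is studied in [4, 9, 11], and the error of best $L^1$ approximation in [10]. The closest work is by Kane, Karmalkar and Price [8]. They bound the uniform error of a cell-weighted LAD fit for Lebesgue measure by $O(k^2)E$, by converting an $L^1$ bound. The same reasoning gives $O(k)E$ for the Chebyshev measure. By (1.1), these exponents are approached only as $\alpha\to1/2$. They also observe that LAD does not achieve $O(E)$, and they construct a different estimator that does; see [1] for several variables. Thus the loss in (1.1) belongs to LAD and not to the recovery problem.

Section 2 gives the setup, and Section 3 reduces the question to an extremal problem. The results are stated in Section 4 and illustrated in Section 5. The longer proofs are in the appendices.

## 2 Setup and preliminary

Let $\Pi_k$ and $T_k$ be the real algebraic and trigonometric polynomials of degree at most $k$. On $[-1,1]$ we use the probability measures
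$$d\mu_0=\frac{dx}{\pi\sqrt{1-x^2}},\qquad d\mu_1=\frac{dx}2 .$$
Under $x=\cos t$, the measure $\mu_\lambda$ is proportional to $\sin^\lambda t\,dt$ on $[0,\pi]$. The letters $c,C$ denote positive constants that may change from line to line.

We use Bernstein's inequality $\|Q'\|\le k\|Q\|$ for $Q\in T_k$, in $L^1$ and in $L^\infty$. We also use the classical inequalities
$$\|q\|_\infty\le(k+1)\big\|\sqrt{1-x^2}\,q\big\|_\infty,\qquad \|q\|_\infty\le Ck^{1+\lambda}\|q\|_{L^1(\mu_\lambda)},\qquad q\in\Pi_k. \tag{2.1}$$
For standard facts on Fourier series and Hardy spaces, see [12].

Fix a real even Schwartz function $V$ such that $\int V(s)e^{-i\xi s}ds$ equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. For a bounded $2\pi$-periodic function $w$, put
$$\mathcal Vw(t)=\int_{\mathbb R}V(s)\,w(t-s/k)\,ds. \tag{2.2}$$
This operator preserves frequencies of modulus at most $k$ and annihilates those of modulus at least $2k$. In particular, $w-\mathcal Vw\perp T_k$.

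### 2.1 Function approximation with corrupted data

The sites $x_1,\dots,x_m$ are drawn independently from $\mu_\lambda$, where $\lambda\in\{0,1\}$. Each index belongs to a set $\Lambda$ with probability $\alpha$, independently of the other indices and of the sites. The data satisfy
$$y=f+e,\qquad \operatorname{supp}e\subset\Lambda,\qquad \max_i|f_i-v(x_i)|\le E\quad\text{for some }v\in\Pi_k. \tag{2.3}$$
Thus $E$ accounts for both approximation error and ordinary noise. The vectors $f$ and $e$ may depend on the sites and on $\Lambda$.

For $q\in\Pi_k$, let $r(q)=(y_i-q(x_i))_{i=1}^m$. An *LAD solution* is a minimizer $\tilde f\in\Pi_k$ of $\|r(q)\|_1$. An *$\ell_{1-2}$ solution* is a local minimizer of $\|r(q)\|_1-\|r(q)\|_2$. The absolute residuals $r_i=|y_i-\tilde f(x_i)|$ satisfy
$$\big|r_i-|e_i|\big|\le a_{\max}. \tag{2.4}$$

### 2.2 k-means clustering

The identification stage is 2-means clustering. It splits $r_1,\dots,r_m$ into two clusters so as to minimize the sum of squared distances to the cluster means, and it declares the smaller cluster corrupted. This is the objective analyzed in [6, Appendix A]. In an optimal clustering, every point is assigned to a nearest mean.

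## 3 Reduction to an extremal problem

Normalize $v=0$ and $E=1$, and let $u$ be the fit. At a clean site with $|u|>1$, the sign of $u-y$ is the sign of $u$. At any other site we know nothing about that sign. The corrupted sites have total weight about $\kappa=\alpha/(1-\alpha)$ relative to the clean ones. The optimality condition for LAD therefore suggests the following definition.

**Definition 3.1.** Let $(X,\mu)$ be $(\Pi_k,\mu_\lambda)$ or $(T_k,dt/2\pi)$. A polynomial $u\in X$ is *$\kappa$-balanced* if there are real measurable functions $\sigma,g$ with
$$|\sigma|\le1,\qquad |g|\le\kappa,\qquad \sigma=\operatorname{sgn}u\ \text{ on }\{|u|>1\},\qquad \sigma+g\perp X.$$

If $u$ is $\kappa$-balanced, then so is $u/\ell$ for every $\ell\ge1$.

**Lemma 3.1.** *A polynomial $u$ is $\kappa$-balanced if and only if*
$$D_\kappa(u;q):=\int_{|u|>1}q\operatorname{sgn}u\,d\mu-\int_{|u|\le1}|q|\,d\mu-\kappa\int|q|\,d\mu\le0\qquad\text{for all }q\in X.$$

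*Proof.* Let $\sigma,g$ range over the functions satisfying the first three conditions of Definition 3.1. The functionals $q\mapsto\int(\sigma+g)q\,d\mu$ form a compact convex subset of $X^*$, and their minimum value at $q$ is $D_\kappa(u;q)$. By separation, this set contains $0$ exactly when all these minima are nonpositive. □

We bound balanced trigonometric polynomials in two steps.

- **Step 1: A sector inequality.** The product of $u$ with the analytic completion of $\sigma+g$ is holomorphic in the unit disc. A localized Bernstein–Szegő inequality confines it, up to small errors, to a sector of half-angle $\arcsin\kappa$.
- **Step 2: Growth in a sector.** The Schwarz–Pick lemma turns this angle into the exponent $(2/\pi)\arcsin\kappa$.

The passage from a bounded argument to power growth is classical; compare [5, 12]. Our extremal examples are cosines with shifted zeros, a mechanism related to interpolation in perturbed nodes [2].

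## 4 Theoretical results

Throughout, $\theta=(2/\pi)\arcsin\kappa$. In statements about data, $\kappa=\alpha/(1-\alpha)$ and the constants depend only on $\alpha$.

**Assumption 4.1.** The sites and $\Lambda$ are as in Section 2.1, with $0<\alpha<1/2$. The degree satisfies $k\ge k_0(\alpha)$ for a sufficiently large $k_0(\alpha)$, and $m\ge k^{1+\lambda}\log^8k$.

**Theorem 4.1.** *Under Assumption 4.1, the following hold with probability at least $1-1/k$.*

*(a) For all data satisfying (2.3), every LAD solution and every $\ell_{1-2}$ solution satisfies*
$$\big\|(1-x^2)^{\lambda/2}(\tilde f-v)\big\|_\infty\le Ck^\theta E,\qquad \|\tilde f-v\|_\infty\le Ck^{\lambda+\theta}E,\qquad a_{\max}\le Ck^{\lambda+\theta}E .$$

*(b) There are data satisfying (2.3), with $v=0$ and $E=1$, for which the LAD solution is unique and $a_{\max}\ge ck^{\lambda+\theta}$. The clean data are samples of a continuous function that depends only on $k,\alpha,\lambda$.*

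*Part (a) also holds for $\alpha=0$, with $k^\theta$ replaced by $\log k$.*

*Proof.* See Appendix C. □

This gives a condition for exact identification that no longer involves the output of the fit.

**Corollary 4.1.** *Under Assumption 4.1, the following holds with probability at least $1-1/k$. If the data satisfy (2.3) and*
$$b\le|e_i|\le\Big(1+\frac{\sqrt\alpha}{12}\Big)b\quad\text{for all }i\in\Lambda,\qquad b>Ck^{\lambda+\theta}E,$$
*then 2-means clustering of the LAD or $\ell_{1-2}$ residuals returns exactly $\Lambda$.*

*Proof.* On the event used in Appendix C, we have $\alpha m/2\le|\Lambda|<m/2$. Put $w=b\sqrt\alpha/6$. By (2.4) and Theorem 4.1, the clean residuals are within $w$ of $0$, and the corrupted ones are within $w$ of $b$. So the optimal clustering costs at most $mw^2$.

Each of the two groups therefore has a point within $w\sqrt{2/\alpha}$ of an optimal mean. Hence there are means within $w'=w(1+\sqrt{2/\alpha})$ of $0$ and of $b$. Since $2(w+w')<b$, these means are distinct, and each residual is strictly nearer to the mean of its own group. □

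The required size of $b$ has the right order, and more samples do not lower it.

**Theorem 4.2.** *Let $d\ge1$, $0<\alpha<1/2$ and $k\ge k_0(\alpha)$. Draw the sites from $\mu_\lambda^{\otimes d}$, draw $\Lambda$ as before, and fit polynomials of total degree at most $k$. There are a continuous function $f$ with $|f|\le1$ and a number $b\ge ck^{\lambda+\theta}$ with the following property.*

*With probability tending to $1$ as $m\to\infty$, there is a corruption with $|e_i|=b$ for all $i\in\Lambda$ such that the LAD solution is unique and a corrupted residual lies strictly between two clean residuals. In particular, neither thresholding nor 2-means clustering returns $\Lambda$.*

*Proof.* See Appendix C. □

Both theorems rest on the solution of the extremal problem.

**Theorem 4.3.** *Fix $0<\kappa_1\le\kappa_0<1$.*

*(a) Let $0\le\kappa\le\kappa_0$ and $k\ge4$. Every $\kappa$-balanced $u\in T_k$ satisfies*
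$$\|u\|_\infty\le C\min\{1/\kappa,\ \log k\}\,k^\theta,$$
*where $C$ depends only on $\kappa_0$. For a $\kappa$-balanced $u\in\Pi_k$, the same bound holds for $\|(1-x^2)^{\lambda/2}u\|_\infty$ and for $k^{-\lambda}\|u\|_\infty$.*

*(b) Let $\kappa_1\le\kappa\le\kappa_0$, and let $k$ be large in terms of $\kappa_0,\kappa_1$. For each $\lambda\in\{0,1\}$ there is a $\kappa$-balanced $u\in\Pi_k$ with $u(1)\ge ck^{\lambda+\theta}$ and $|u|\le1$ on $[-1/2,1/2]$. Here $c$ depends only on $\kappa_0,\kappa_1$.*

*Proof.* See Appendices A and B. □

Our last result concerns uncorrupted approximation. For a real continuous periodic function $f$, let $E_k(f)=\min_{q\in T_k}\|f-q\|_\infty$. Define the Lebesgue constant
$$L_k(p)=\sup\frac{\|f-u\|_\infty}{E_k(f)},$$
where the supremum is over all such $f\notin T_k$ and all best $L^p$ approximations $u\in T_k$ to $f$.

**Theorem 4.4.** *For every $1\le p<\infty$ and $k\ge4$,*
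$$c_p\log k\le L_k(p)\le C_p\log k.$$

*Proof.* See Appendix D. □

By Jackson's estimate for $E_k(f)$, best $L^p$ approximations therefore converge uniformly whenever the modulus of continuity of $f$ is $o(1/\log(1/\delta))$ as $\delta\to0$. This extends the Dini–Lipschitz theorem from $p=2$ to all $1\le p<\infty$.

## 5 Examples

The table lists values of the exponent (1.1). The first two rates are those used in the experiments of [6].

| $\alpha$ | 0.05 | 0.10 | 0.25 | 1/3 | 0.45 | $\to1/2$ |
|---|---|---|---|---|---|---|
| $\theta$ | 0.034 | 0.071 | 0.216 | 1/3 | 0.610 | $\to1$ |

With Chebyshev sampling and 5% corruption, the error amplification grows like $k^{0.034}$, far more slowly than the bound $O(k)$ suggests. When one third of the data is corrupted, it grows like $k^{1/3}$. Uniform sampling costs an additional factor $k$ near the endpoints. On a fixed interior interval, Theorem 4.1(a) still gives $O(k^\theta)$.

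## 6 Summary

For univariate polynomials and randomly located corruptions, we determined the worst-case order of the uniform error of LAD. This yields the order of magnitude above which equal-sized corruptions are always identified by the method of [6]. We also determined the order of the Lebesgue constant of best $L^p$ trigonometric approximation.

The lower bound of Theorem 4.2 holds in every dimension. We do not prove matching multivariate upper bounds, and we do not treat $\ell_p$ minimization with $p<1$. The power of $\log k$ in Assumption 4.1 has not been optimized.

## A Proof of Theorem 4.3(a)

For $|z|<1$, write
$$\delta=1-|z|,\qquad \varepsilon=(k\delta)^{-1/2},\qquad K_z(t)=\frac{1-|z|^2}{|e^{it}-z|^2},\qquad \langle w\rangle_z=\frac1{2\pi}\int_{-\pi}^{\pi}wK_z\,dt .$$
Since $|\partial_tK_z|\le2K_z/\delta$, every periodic Lipschitz function $w$ satisfies
$$|\langle w'\rangle_z|\le2\langle|w|\rangle_z/\delta. \tag{A.1}$$

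Let $u\in T_k$. The periodized kernel of (2.2) is at most $Ck/(1+k^2t^2)$ in modulus for $|t|\le\pi$. Since $u=\mathcal Vu$, it follows that
$$\|u\|_\infty\le C\max_{|z|=1-4/k}\langle|u|\rangle_z. \tag{A.2}$$
Let $P$ be the algebraic polynomial with $P(e^{it})=e^{ikt}u(t)$. The Poisson and Cauchy formulas give
$$|P(z)|\le\langle|u|\rangle_z,\qquad |P'(z)|\le\langle|u|\rangle_z/\delta. \tag{A.3}$$

**Lemma A.1.** *Let $u\in T_k$, $k\delta\ge1$, $p\ge1$ and $0<|\gamma|\le\pi/2$. Then*
$$\big\langle|u'\sin\gamma/k-u\cos\gamma|^p\big\rangle_z\le(1+C\varepsilon)\langle|u|^p\rangle_z,$$
*with an absolute constant $C$.*

*Proof.* We use the classical interpolation formula [3, Chapter 11]
$$\frac{\sin\gamma}{k}u'(t)-\cos\gamma\,u(t)=\sum_{j\in\mathbb Z}(-1)^{j-1}c_j\,u(t+s_j),\qquad s_j=\frac{j\pi-\gamma}k,\quad c_j=\frac{\sin^2\gamma}{(j\pi-\gamma)^2}.$$
Here $\sum c_j=1$ and $c_j\le\min\{1,(ks_j)^{-2}\}$. By convexity, it suffices to prove
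$$\sum_jc_jK_z(t-s_j)\le(1+C\varepsilon)K_z(t).$$

Put $\rho=|e^{it}-z|\in[\delta,2]$. If $|s|\le\rho/2$, then $K_z(t-s)\le(1+6|s|/\rho)K_z(t)$. So the terms with $|s_j|\le\rho/2$ contribute at most
$$\Big(1+\frac{C\log(2+k\rho)}{k\rho}\Big)K_z(t)\le(1+C\varepsilon)K_z(t).$$

By the Fourier series of $K_z$, the sum of $K_z(t-s_j)$ over any $2k$ consecutive indices is at most
$$2k\,\frac{1+|z|^{2k}}{1-|z|^{2k}}\le Ck.$$
Group the remaining terms into such blocks. Their total is at most
$$Ck\sum_{l\ge0}\frac1{k^2(\rho/2+2\pi l)^2}\le\frac C{k\rho^2}\le\frac{C}{k\delta}K_z(t).\qquad\square$$

**Lemma A.2.** *Let $w\in T_k$, and let $F$ be the polynomial with $F(e^{it})=e^{ikt}w(t)$. If $k\delta\ge1$ and $F(z)\ne0$, then*
$$\sum_{t\in[0,2\pi):\,w(t)=0}K_z(t)\le Ck\Big(1+\log\frac{\langle|w|\rangle_z}{|F(z)|}\Big).$$

*Proof.* Put $R=1+\delta$. Since $w$ is real,
$$|F(Re^{it})|=R^{2k}|F(e^{it}/R)|\le R^{2k}\langle|w|\rangle_{e^{it}/R}.$$
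By the semigroup property of the Poisson kernel and Harnack's inequality,
$$\big\langle|F(Re^{i\cdot})|\big\rangle_{z/R}\le R^{2k}\langle|w|\rangle_{z/R^2}\le CR^{2k}\langle|w|\rangle_z.$$
Let $\mathcal G$ be the Green function of the disc of radius $R$. The Poisson–Jensen formula and the concavity of the logarithm give
$$\sum_{F(\zeta)=0,\ |\zeta|<R}\mathcal G(z,\zeta)\le2k\delta+\log\frac{C\langle|w|\rangle_z}{|F(z)|}.$$
For $\zeta=e^{it}$ we have $|R^2-\bar\zeta z|\le4|\zeta-z|$. Using $-\log x\ge(1-x^2)/2$, we obtain
$$\mathcal G(z,\zeta)\ge\frac{(R^2-|z|^2)(R^2-1)}{2|R^2-\bar\zeta z|^2}\ge\frac\delta{16}K_z(t).$$
Discard the zeros off the unit circle and use $1/\delta\le k$. □

**Lemma A.3.** *Let $\Psi$ be holomorphic in the unit disc, with $\operatorname{Re}\Psi>0$. Let $0\le\omega\le\pi/2$, and suppose that*
$$|\arg\Psi(z)|\le\omega+B\Big(\frac1{\log k}+\varepsilon\Big)\qquad\text{whenever }k\delta\ge1.$$
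*Then $|\Psi(z)|\le C_B|\Psi(0)|\,k^{2\omega/\pi}$ for $|z|=1-4/k$.*

*Proof.* Fix $z$ with $k\delta\ge4$, and put $R=1-\sqrt{\delta/k}$. Then $R\ge1/2$ and $R-|z|=\delta(1-\varepsilon)$, with $\varepsilon\le1/2$. On the disc of radius $R$,
$$|\operatorname{Im}\log\Psi|\le\beta:=\omega+B/\log k+B(k\delta)^{-1/4}.$$
The Schwarz–Pick lemma for maps into a strip gives
$$\Big|\frac{\Psi'(z)}{\Psi(z)}\Big|\le\frac{2\beta}\pi\Big(\frac1{R-|z|}+\frac1{R+|z|}\Big)\le\frac{2\omega}{\pi\delta}+\frac{C_B}{\delta}\Big(\frac1{\log k}+(k\delta)^{-1/4}\Big)+C_B.$$
Integrate along a radius, over $4/k\le\delta\le1$. The first term contributes at most $(2\omega/\pi)\log k$, and the others contribute $O_B(1)$. □

**A holomorphic product.** Let $u\in T_k$, and let $h\perp T_k$ be real and bounded. Define
$$H(z)=2\sum_{j>k}\hat h(j)z^j,\qquad G=z^{-k}H,\qquad \Phi=PG.$$
These functions belong to the Hardy space $\mathcal H^2$, and $\Phi(0)=0$. On the unit circle,
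$$\operatorname{Re}H=h,\qquad uH=\Phi,\qquad u'H/k=-i\Phi+izP'G/k.$$
Taking Poisson integrals of real parts and using (A.3), we get
$$\operatorname{Re}\Phi(z)=\langle uh\rangle_z,\qquad \Big|\operatorname{Im}\Phi(z)-\frac{\langle u'h\rangle_z}k\Big|\le\frac{\langle|u|\rangle_z\,|G(z)|}{k\delta}. \tag{A.4}$$

**The sector inequality.** Now let $u$ be $\kappa$-balanced. Put $h=\sigma+g$, $\omega=\arcsin\kappa$ and $M=\langle|u|\rangle_z$. Since $u\sigma\ge|u|-2$, we have throughout the disc
$$\operatorname{Re}\Phi(z)\ge(1-\kappa)M-2. \tag{A.5}$$

Assume $k\delta\ge1$. On the circle, $|G|^2=2h^2-\operatorname{Re}(H^2)$ and $|h|\le2$. Hence
$$|G(z)|^2\le\langle|G|^2\rangle_z\le8+|z|^{2k}|G(z)|^2,$$
so $|G(z)|\le4$. We claim that
$$\cos\omega\,|\operatorname{Im}\Phi(z)|-\sin\omega\operatorname{Re}\Phi(z)\le C_1+C_1\varepsilon M. \tag{A.6}$$

If $M\le12/(1-\kappa)$, this follows from $|\Phi|\le4M$. Otherwise, (A.5) shows that for every $|s|\le1$,
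$$|P(z)-sz^k|\ge\tfrac14\operatorname{Re}\Phi(z)-1\ge(1-\kappa)M/8.$$
Apply Lemma A.2 to $u-s$. A change of variables on the intervals of monotonicity of $u$ gives
$$\big\langle|u'|\mathbf 1_{\{|u|\le1\}}\big\rangle_z=\frac1{2\pi}\int_{-1}^1\sum_{u(t)=s}K_z(t)\,ds\le Ck.$$
Almost everywhere,
$$\sigma u'=\big((|u|-1)_+\big)'+\sigma u'\mathbf 1_{\{|u|\le1\}}.$$
So (A.1) yields $|\langle\sigma u'\rangle_z|/k\le C+2\varepsilon^2M$.

Put $u_\pm=\pm u'\cos\omega/k-u\sin\omega$. The last estimate, together with $u\sigma\ge|u|-2$, gives
$$\langle\sigma u_\pm\rangle_z\le C+2\varepsilon^2M-\kappa M.$$
Lemma A.1, with $\gamma=\pm(\pi/2-\omega)$, gives
$$\langle gu_\pm\rangle_z\le\kappa(1+C\varepsilon)M.$$
When these inequalities are added, the terms $\kappa M$ cancel. By (A.4), this proves (A.6).

**Conclusion.** Let $a=4+\min\{C_1/\kappa,\log k\}$ and $\Psi=\Phi+a$. By (A.5), $\operatorname{Re}\Psi\ge(1-\kappa)M+a/2$. By (A.6),
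$$|\Psi|\sin(|\arg\Psi|-\omega)\le C_1-\kappa a+C_1\varepsilon M.$$
Since $(C_1-\kappa a)_+/a\le C_1/\log k$, Lemma A.3 applies. It gives $M\le Cak^\theta$ for $|z|=1-4/k$. Now (A.2) proves the trigonometric bound.

For a balanced $u\in\Pi_k$, put $U(t)=u(\cos t)\sin^\lambda t\in T_{k+\lambda}$. Multiply $\sigma(\cos t)$ and $g(\cos t)$ by $(\operatorname{sgn}\sin t)^\lambda$. Their sum is orthogonal to every $q(\cos t)\sin^\lambda t$ with $q\in\Pi_k$. By parity, it is orthogonal to all of $T_{k+\lambda}$.

Since $|U|>1$ implies $|u|>1$, the polynomial $U$ is $\kappa$-balanced. The trigonometric bound and (2.1) complete the proof. □

## B Proof of Theorem 4.3(b)

Let $\omega=\arcsin\kappa=\pi\theta/2$. We first work in $T_k$. Let $B\ge1$ be a large constant, to be fixed below; until then, all constants are independent of $B$. For $k\ge2B$, put
$$r=1-B/k,\qquad \Delta(t)=|1-re^{it}|\ge B/k,\qquad a(t)=-\arg(1-re^{it}).$$
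The function $\Delta$ is 1-Lipschitz, so
$$\Delta(t)\le(1+|s|)\,\Delta(t-s/k). \tag{B.1}$$
For $|t|\le\pi$ we have $|a(t)|\le(\pi-|t|)/2$, and also $\pi/2-|a|\ge\cos a\ge B/(k\Delta)$. Averaging these two bounds gives
$$\omega-\theta|a(t)|\ge\frac{\theta|t|}4+\frac{\theta B}{2k\Delta(t)}. \tag{B.2}$$

**Amplitude and phase.** Define
$$Q_0(t)=(1-re^{it})^{-\theta}\exp(-e^{2it}),\qquad Q=\mathcal VQ_0.$$
Then $Q$ has real Fourier coefficients, supported in $[0,2k]$. We have $|Q_0|\asymp\Delta^{-\theta}$ and $|Q_0'|\le C\Delta^{-\theta-1}$. By (B.1) and the rapid decay of $V$,
$$|Q-Q_0|\le\frac{C|Q_0|}{k\Delta},\qquad |Q'|\le\frac{C|Q_0|}\Delta.$$
For large $B$ we can therefore write $Q=|Q|e^{i\varphi}$, with $\varphi$ smooth, odd and periodic, and
$$|Q|\asymp\Delta^{-\theta},\qquad \varphi=\theta a-\sin2t+O\Big(\frac1{k\Delta}\Big),\qquad |\varphi'|\le\frac C\Delta.$$

Since $2t-\sin2t=O(t^3)$, a cutoff gives a constant $t_0\in(0,\pi/6)$ and a smooth $\pi$-periodic function $\eta$ such that
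$$\eta(t)=2t-\sin2t\quad(|t|\le t_0),\qquad |\eta(t)|\le\theta|t|/4\quad(|t|\le\pi).$$
Both can be chosen to depend only on $\kappa_1$.

Set $\chi=\varphi+\sin2t+\eta$ and $\mathcal A=\{t:\operatorname{dist}(t,\pi\mathbb Z)\le t_0\}$. For large $B$, (B.2) yields
$$\omega-|\chi|\ge\frac{\theta B}{4k\Delta},\qquad |\chi'|\le\frac C\Delta,\qquad \chi\equiv\varphi+2t\pmod{2\pi}\ \text{ on }\mathcal A. \tag{B.3}$$

For $\nu\in\{0,\pi/2\}$, define
$$U_\nu(t)=c_0\operatorname{Re}\big(e^{i(kt-\nu)}\overline{Q(t)}\big)=c_0|Q|\cos(kt-\nu-\varphi)\in T_k.$$
Choose the constant $c_0>0$ so that $|U_\nu|\le\sin t_0$ off $\mathcal A$. Put
$$S(\tau)=\operatorname{sgn}\cos\tau,\qquad \tau(t)=(k+2)t-\nu,\qquad \sigma=S(\tau-\chi).$$
By (B.3), $\sigma=\operatorname{sgn}U_\nu$ wherever $|U_\nu|>|\sin t|$.

**The function $g$.** For $|\chi|\le\omega$, write
$$\cos\omega-e^{-i\chi}=\rho(\chi)e^{i\gamma(\chi)}.$$
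Since $\rho\ge1-\cos\omega$, both $\rho$ and $\gamma$ have bounded derivatives. Moreover,
$$\kappa^2-\rho^2=2\cos\omega\,(\cos\chi-\cos\omega),\qquad\text{so}\qquad \kappa-\rho\ge c(\omega-|\chi|). \tag{B.4}$$

The square wave $S$ has only odd harmonics, and its first harmonic is $(4/\pi)\cos\tau$. Hence, for fixed $\chi$, the function
$$W(\tau,\chi)=S(\tau-\chi)+\rho(\chi)S(\tau+\gamma(\chi))-\frac4\pi\cos\omega\cos\tau$$
has only harmonics of order at least $3$ in $\tau$. Let $w(t)=W(\tau(t),\chi(t))$. For fixed $t$, the operator $\mathcal V$ annihilates $W(\tau(\cdot),\chi(t))$. Thus
$$\mathcal Vw(t)=\int V(s)\Big[W\big(\tau(t-\tfrac sk),\chi(t-\tfrac sk)\big)-W\big(\tau(t-\tfrac sk),\chi(t)\big)\Big]ds .$$

For $s\in[j,j+1]$, (B.1) and (B.3) show that the two values of $\chi$ differ by at most
$$\epsilon_j=\frac{C(1+|j|)^2}{k\Delta(t)}.$$
The bracket is always bounded. It is $O(\epsilon_j)$ unless $\tau(t-s/k)$ is within $C\epsilon_j$ of a jump of $W(\cdot,\chi(t))$. There are at most four jumps per period, so this exception occurs on a subset of $[j,j+1]$ of measure $O(\epsilon_j)$. Summing over $j$ gives
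$$|\mathcal Vw(t)|\le\frac C{k\Delta(t)}. \tag{B.5}$$

Define $g=\rho(\chi)S(\tau+\gamma(\chi))-\mathcal Vw$. By (B.3)–(B.5), we have $|g|\le\kappa$ once $B$ is large. Also,
$$\sigma+g=(w-\mathcal Vw)+\frac4\pi\cos\omega\cos\big((k+2)t-\nu\big)\perp T_k.$$

Fix such a $B$, large enough that also $|\varphi'(0)|\le Ck/B\le k/2$. Then $U_0$ is even, $U_{\pi/2}$ is odd, and
$$U_0(0)\ge ck^\theta,\qquad U_{\pi/2}'(0)=c_0|Q(0)|\,(k-\varphi'(0))\ge ck^{1+\theta}.$$
Replace $\sigma,g$ by their even parts if $\nu=0$, and by their odd parts if $\nu=\pi/2$. This preserves their bounds, the sign condition and the orthogonality.

For $\lambda=0$, set $u(\cos t)=U_0(t)$. For $\lambda=1$, carry out the construction with $k+1$ in place of $k$, and set $u(\cos t)=U_{\pi/2}(t)/\sin t$. In both cases $|u|>1$ implies $|U_\nu|>|\sin t|$. Restricting $\sigma,g$ to $(0,\pi)$ therefore shows that $u$ is $\kappa$-balanced for $\mu_\lambda$. The bounds at $x=1$ and on $[-1/2,1/2]$ follow from those for $U_\nu$. □

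## C Proofs of Theorems 4.1 and 4.2

Write $\mu=\mu_\lambda$ and $\|q\|=\int|q|\,d\mu$. The empirical counterpart of $(1-\alpha)D_\kappa$ is
$$\widehat D(u;q)=\frac1m\Bigg[\sum_{\substack{i\notin\Lambda\\|u(x_i)|>1}}q(x_i)\operatorname{sgn}u(x_i)-\sum_{\substack{i\notin\Lambda\\|u(x_i)|\le1}}|q(x_i)|-\sum_{i\in\Lambda}|q(x_i)|\Bigg].$$
Note that $\widehat D(u/\ell;q)\le\widehat D(u;q)$ for $\ell\ge1$. We compare the two functionals on a Chebyshev partition, a device also used in [8].

**Lemma C.1.** *Under Assumption 4.1, with $\alpha=0$ also allowed, the following hold with probability at least $1-1/k$.*

*(i) Uniformly in $q\in\Pi_k$,*
$$\frac1m\sum_{i\notin\Lambda}|q(x_i)|=\Big(1-\alpha+O\big(\tfrac1{\log k}\big)\Big)\|q\|,\qquad \frac1m\sum_{i\in\Lambda}|q(x_i)|=\Big(\alpha+O\big(\tfrac1{\log k}\big)\Big)\|q\|.$$

*(ii) For each $u\in\Pi_k$ with $\|u\|_\infty\le k^3$, there is $\ell\in[1,2]$, depending only on $u$ and $k$, such that*
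$$\big|\widehat D(u/\ell;q)-(1-\alpha)D_\kappa(u/\ell;q)\big|\le\frac{C_2}{\log k}\|q\|\qquad\text{for all }q\in\Pi_k.$$

*Proof.* Divide $[0,\pi]$ into $J\ge k$ equal arcs, and let $I_1,\dots,I_J$ be their images under the cosine. We first show that
$$\sum_j\mu(I_j)\operatorname*{osc}_{I_j}q\le\frac{Ck}J\|q\|,\qquad\text{and hence}\qquad \sum_j\mu(I_j)\sup_{I_j}|q|\le C\|q\|. \tag{C.1}$$

Put $\bar q(t)=q(\cos t)$. The first sum is at most
$$\frac CJ\int_0^\pi|\bar q'|\,(\sin t+\pi/J)^\lambda\,dt.$$
For $\lambda=0$, Bernstein's inequality gives (C.1). For $\lambda=1$, splitting the integral at $\sin t=1/k$ and using (2.1) gives $\int_0^\pi|\bar q|\le Ck\|q\|$. Bernstein's inequality, applied to $\bar q$ and to $\bar q\sin t$, then gives
$$\int_0^\pi|\bar q'|\le Ck^2\|q\|,\qquad \int_0^\pi|\bar q'|\sin t\le Ck\|q\|.$$
This proves (C.1).

Call the intervals for $J=k$ *blocks*, and those for $J=k\lceil\log^2k\rceil$ *cells*. Each cell $I$ satisfies $m\mu(I)\ge cmJ^{-1-\lambda}\ge c\log^4k$. Consider the event that, in every cell, the numbers of clean and corrupted sites differ from their means by at most $m\mu(I)/\log k$. By the Chernoff bound, it fails with probability at most $4Je^{-c\log^2k}\le1/k$. On this event, (C.1) gives (i).

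For (ii), let $t_1,\dots,t_k$ be the midpoints of the arcs defining the blocks. Choose $\ell\in[1,2]$ at distance at least $1/(4k)$ from all the numbers $|u(\cos t_l)|$. On the complex disc $|t-t_l|\le\pi/k$, we have $|u(\cos t)\pm\ell|\le Ck^3$. By Jensen's formula, $|u|=\ell$ at no more than $C\log k$ points of each block.

Call a cell *bad* if it contains such a point. A cell has at most a fraction $C/\log^2k$ of the measure of its block. By (C.1) for blocks, the bad cells therefore contribute at most $C\|q\|/\log k$ in absolute value to either functional.

On any other cell, the clean summand is one fixed function among $q$, $-q$, $-|q|$, and the corrupted summand is $-|q|$. The error on that cell is at most
$$C\mu(I)\Big(\operatorname*{osc}_Iq+\frac{\sup_I|q|}{\log k}\Big).$$
Summing with (C.1) proves (ii). □

**Proof of Theorem 4.1(a).** We may assume $E>0$, since the case $E=0$ follows by letting $E\downarrow0$. Put $u=(\tilde f-v)/E$. At a clean site with $|u(x_i)|>1$, the number $\tilde f(x_i)-y_i$ has the sign of $u(x_i)$. So the one-sided derivative of the LAD objective at $\tilde f$, in the direction $-q$, is at most $-m\widehat D(u;q)$.

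For an LAD solution, this derivative is nonnegative. For an $\ell_{1-2}$ solution, it is at least $-(\sum_iq(x_i)^2)^{1/2}$, by the triangle inequality for the 2-norm. In both cases, (2.1) and Lemma C.1(i) give
$$\widehat D(u;q)\le\frac1m\Big(\|q\|_\infty\sum_i|q(x_i)|\Big)^{1/2}\le\frac{C}{\log k}\|q\|. \tag{C.2}$$

On the other hand, Lemma C.1(i) gives
$$\widehat D(u;u)\ge(1-2\alpha-C/\log k)\|u\|-2.$$
Hence $\|u\|\le C$, and so $\|u\|_\infty\le k^3$ by (2.1).

By (C.2), Lemma C.1(ii) and Lemma 3.1, the polynomial $u/\ell$ is $(\kappa+C/\log k)$-balanced. Changing $\kappa$ by $O(1/\log k)$ changes $k^\theta$ by a bounded factor. So Theorem 4.3(a) gives the bounds on $\tilde f-v$, including those for $\alpha=0$. Finally, $a_{\max}\le E+\|\tilde f-v\|_\infty$. □

**Proof of Theorem 4.1(b).** Let $u$ be given by Theorem 4.3(b) for $\kappa'=\kappa-4C_2/\log k$. Both $u(1)$ and $\|u\|_\infty$ are of order $k^{\lambda+\theta}$. Replace $u$ by $u/\ell$, with $\ell$ from Lemma C.1(ii). Then $D_\kappa(u;q)\le-4C_2\|q\|/\log k$, so $\widehat D(u;q)<0$ for every $q\ne0$.

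Let $f=\max\{-1,\min\{1,u\}\}$. Set $y_i=f(x_i)$ for $i\notin\Lambda$, and $y_i=u(x_i)$ for $i\in\Lambda$. The derivative of the LAD objective at $u$ in the direction $-q$ equals $-m\widehat D(u;q)>0$. Thus $u$ is the unique LAD solution.

The cell adjacent to $x=1$ contains a site. On that cell, Bernstein's inequality gives $u\ge u(1)-\pi k\|u\|_\infty/J\ge u(1)/2$. Hence $a_{\max}\ge u(1)/2-1$. □

**Proof of Theorem 4.2.** Take $u$, $f$ and $\kappa'$ as in the preceding proof, and put $b=\|u\|_\infty$. Let $\sigma,g$ be as in Definition 3.1 for $\kappa'$, and set $\beta=(\kappa-\kappa')/2$.

On $[-1/2,1/2]$, where $|u|\le1$, replace $(\sigma,g)$ by $((1-\beta)\sigma,\ g+\beta\sigma)$. Now $|g|\le\kappa-\beta$ everywhere. Regard all these functions as functions of the first coordinate, and let $\Omega$ be the slab where that coordinate lies in $[-1/2,1/2]$. Integrating out the other coordinates shows that $\sigma+g$ is orthogonal to all polynomials of total degree at most $k$.

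For $i\in\Lambda$, draw independent signs $\xi_i$ with conditional means $g(x_i)/\kappa$, and set $e_i=-b\xi_i$. Since $|u-f|\le b-1$, the number $u(x_i)-y_i$ has sign $\xi_i$. For $i\notin\Lambda$, put $\xi_i=\sigma(x_i)$. The derivative of the LAD objective at $u$ in the direction $q$, divided by $m$, is at least
$$\frac1m\sum_i\xi_iq(x_i)+\frac\beta m\sum_{i\notin\Lambda,\ x_i\in\Omega}|q(x_i)|.$$

By the law of large numbers, the first term tends to $(1-\alpha)\int(\sigma+g)q=0$, and the second tends to a norm of $q$. The convergence is uniform on the unit sphere of the finite-dimensional polynomial space. So, with probability tending to $1$, the unique LAD solution is $u$.

The set $\{|u|>b-1\}$ has positive measure, and each sign has probability at least $\beta/(2\kappa)$. With probability tending to $1$, all of the following therefore occur:

- a clean site in $\Omega$, with residual $0$;
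- a corrupted site in $\{|u|>b-1\}$ with $\xi_i=-\operatorname{sgn}u(x_i)$, with residual in $[1,2)$;
- a clean site in $\{|u|>b-1\}$, with residual greater than $b-2>2$.

Thresholding and optimal 2-means both split the residuals into two intervals, so neither returns $\Lambda$. □

## D Proof of Theorem 4.4

Here the constants depend on $p$. Put $\psi(s)=|s|^{p-1}\operatorname{sgn}s$. For $p>1$, a polynomial $u\in T_k$ is the best $L^p$ approximation to $f$ exactly when $\psi(u-f)\perp T_k$. For $p=1$, the condition is that some $h\perp T_k$ with $|h|\le1$ equals $\operatorname{sgn}(u-f)$ wherever $u\ne f$.

**Upper bound.** After subtracting a best uniform approximation and scaling, we may assume $\|f\|_\infty=1$. We must show that $\|u\|_\infty\le C\log k$. For $p=1$, the polynomial $u$ is $0$-balanced, and Theorem 4.3(a) applies.

Let $p>1$. We use the notation of Appendix A, with $h=\psi(u-f)$ and $M=\langle|u|^p\rangle_z^{1/p}$. We have
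$$|h-\psi(u)|\le\psi(u+1)-\psi(u-1)\le C(1+|u|)^{p-2}. \tag{D.1}$$
Hence $\operatorname{Re}\Phi\ge M^p/2-C_0$ throughout the disc.

Assume $k\delta\ge1$. Apply M. Riesz's theorem on conjugate functions in $L^{p/(p-1)}$, after a disc automorphism that sends $0$ to $z$. This gives $\langle|H-H(z)|\rangle_z\le C(1+M)^{p-1}$. Since $|G(z)|\le\langle|H|\rangle_z$ and $|H(z)|\le e^{-1}|G(z)|$, we obtain
$$|G(z)|\le C(1+M)^{p-1}.$$
We claim that
$$|\operatorname{Im}\Phi(z)|\le C(1+M)^{p-1}+\frac{C(1+M)^p}{k\delta}. \tag{D.2}$$

If $M$ or $k\delta$ is bounded by a constant, this follows from $|\Phi|\le C(1+M)^p$. So assume that both are large. Then $|P(z)|=|\Phi(z)|/|G(z)|\ge cM$. Since $|z|^k\le e^{-k\delta}$, we also have $|P(z)-sz^k|\ge cM/2$ for all $|s|\le M$.

Use Lemma A.2 where $|u|\le M$, and Hölder's inequality with Lemma A.1 where $|u|>M$. This gives
$$\big\langle(1+|u|)^{p-2}|u'|\big\rangle_z\le Ck\int_{-M}^M(1+|s|)^{p-2}ds+\frac CM\big\langle|u|^{p-1}|u'|\big\rangle_z\le CkM^{p-1}.$$
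Also $\psi(u)u'=(|u|^p)'/p$, so (A.1) gives $|\langle\psi(u)u'\rangle_z|\le2M^p/\delta$. Together with (D.1) and (A.4), these estimates prove (D.2).

Let $\Psi=\Phi+C_0+\log^pk$. Then $\operatorname{Re}\Psi\ge c(1+M+\log k)^p$, and (D.2) gives $|\arg\Psi|\le C/\log k+C\varepsilon$. Lemma A.3 with $\omega=0$ yields $M^p\le C\log^pk$ for $|z|=1-4/k$. Now apply (A.2).

**Lower bound.** Since $L_k(p)\ge1$, we may assume that $k$ is large. We adapt Fejér's polynomials. Let $N=\lfloor\sqrt k\rfloor$, $\tau=(k+1)t$, and
$$Q(t)=2+\sum_{j=1}^N\frac{e^{ijt}}j=|Q|e^{i\varphi},\qquad u(t)=\sum_{j=1}^N\frac{\cos((k+1-j)t)}j\in T_k.$$
The classical bounds $\sum_{j\le N}j^{-1}\cos jt\ge-1$ and $|\sum_{j\le N}j^{-1}\sin jt|\le2$ give $\operatorname{Re}Q\ge1$ and $|Q||\varphi|\le\pi$. Also $|Q|\le C\log k$, and $|Q'|,|\varphi'|\le N$.

Put $r_0=|Q|\cos(\tau+(p-1)\varphi)$. Since $u=|Q|\cos(\tau-\varphi)-2\cos\tau$, we have
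$$\|u-r_0\|_\infty\le2+\pi p.$$

For $p=1$, we have $\operatorname{sgn}r_0=\operatorname{sgn}\cos\tau\perp T_k$. So $u$ is a best $L^1$ approximation to $f=u-r_0$.

For $p>1$, write $\psi(\cos\tau)=a_1\cos\tau+W(\tau)$. The function $W$ is Hölder continuous and has only harmonics of order at least $3$. Then
$$\psi(r_0)=a_1\operatorname{Re}\big(e^{i\tau}Q^{p-1}\big)+w,\qquad w=|Q|^{p-1}W\big(\tau+(p-1)\varphi\big).$$
The first term is orthogonal to $T_k$, because $Q^{p-1}$ extends holomorphically to the disc.

If $|Q|$ and $\varphi$ are frozen at their values at $t$, the resulting version of $w$ is annihilated by $\mathcal V$. Between $t$ and $t-s/k$, both functions change by at most $|s|/\sqrt k$. Hence $\|\mathcal Vw\|_\infty\le Ck^{-c}$.

Put $r_1=\psi^{-1}(\psi(r_0)-\mathcal Vw)$. On the relevant range, $\psi^{-1}$ is Hölder continuous with a constant bounded by a power of $\log k$. So $\|r_1-r_0\|_\infty\le C$. Since $\psi(r_1)\perp T_k$, the polynomial $u$ is the best $L^p$ approximation to $f=u-r_1$.

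In both cases $f$ is continuous and $\|f\|_\infty\le C$, while $u(0)\ge\frac12\log k$. This proves the lower bound. □
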